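\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\ii}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tp}{\mathsf{T}}
\newcommand*{\cA}{\mathcal{A}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\bz}{\mathbf{z}}
\newcommand*{\bw}{\mathbf{w}}
\newcommand*{\MP}{\mathrm{MP}}
\newcommand*{\SO}{\mathrm{SO}}
\newcommand*{\so}{\mathfrak{so}}
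\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Entanglement and the effective dimension\\ of quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encoding of data is thought to decide how much of its capacity a quantum neural network can use. Abbas et al.\ found numerically that an entangling feature map gives a flatter Fisher information spectrum, and a larger effective dimension, than an unentangled one. We ask which feature map is best and whether entanglement is needed at all. We answer both questions for deep versions of their circuit, with $d$ parameters on $S\to\infty$ qubits. For every feature map, the effective dimension at typical parameters is governed by the tail of the spectrum of its kernel. For their entangling map, the Fisher spectrum converges to the Marchenko--Pastur law with ratio $d/4^{S-1}$, and no feature map does better. Their unentangled map is equally good up to $d\approx 2.13^S$ and then collapses. The best unentangled map lasts until $d\approx 12^{S/2}$, and beyond this sharp threshold entanglement is necessary. We determine the threshold and the shape of the transition for entangled blocks of every fixed size. Classical hardness of the encoding is not required for optimality.
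\end{abstract}

\section{Introduction}
A trainable parameter adds to the capacity of a model only if it changes the predictions in a way that the other parameters do not. The \emph{effective dimension}~\cite{berezniuk,abbas} counts such parameters through the spectrum of the \emph{Fisher information matrix}, at a resolution set by the amount of data. Abbas et al.~\cite{abbas} used it to compare two quantum neural networks that differ only in their feature map. With the entangling map based on~\cite{havlicek}, the spectrum was evenly spread and the effective dimension was high. With a product encoding, most eigenvalues were small. They left the cause of this difference open.

Two examples cannot show whether the cause is entanglement, hardness of classical simulation, or merely a poor choice of product encoding. We therefore optimise over the encoding. Which feature map gives this network the largest effective dimension, and how close can one come without entanglement?

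Much of the later theory concerns the \emph{rank} of classical and quantum Fisher matrices, which grows with the number of parameters until it saturates~\cite{haug,larocca,haugkim}. The rank is the limit of the effective dimension for infinite data, and it cannot decide our question. Product states span the whole operator space, so a product encoding already attains the largest possible rank. One needs the sizes of the eigenvalues.

For classical networks these have been studied by random matrix and mean field methods~\cite{pennington,karakida}. For quantum models, Anschuetz~\cite{anschuetz} relates random loss landscapes to Wishart processes, and the spectra of quantum kernels are analysed in~\cite{kubler,canatar}. The closest work is that of Pastori, Eyring and Schwabe~\cite{pastori}, who identify spectral properties of Fourier regression models that control the effective dimension. To our knowledge, neither the limiting Fisher spectrum of the network in~\cite{abbas} nor a sharp bound over all encodings has been obtained.

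We find that the entangling map of~\cite{abbas} is asymptotically optimal. Its advantage over product encodings is real, but it appears only when the number of parameters is exponential in the number of qubits, at thresholds that we compute exactly. The results hold for the actual variational circuit, with angles in $[-1,1]$. The randomness properties of this circuit that we need are proved here. Section~\ref{sec_models} describes the models, Section~\ref{sec_main} states the theorems, and Section~\ref{sec_compare} applies them to the comparison made in~\cite{abbas}. All proofs are in the appendices.

\section{Quantum neural networks}\label{sec_models}
There are $S$ qubits and we write $N=2^S$. A \emph{feature map} consists of an input distribution and a measurable map from inputs $x$ to pure states $\rho_x=|\psi_x\rangle\langle\psi_x|$. It is followed by the variational form of~\cite{abbas},
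\[
U=R_D\,A\,R_{D-1}\,A\cdots A\,R_0\,,\qquad R_l=\prod_{j=1}^S\exp(-\ii\theta_{l,j}Y_j/2)\,.
\]
Here $A$ applies a $\mathrm{CNOT}$-gate from qubit $j$ to qubit $j'$ for all $j<j'$, each qubit receiving all its gates before it acts as a control. The $d=(D+1)S$ parameters are uniformly distributed on $\Theta=[-1,1]^d$. The label is the parity of the measured bits. Its mean and the Fisher information matrix are
\[
f(x,\theta)=\langle\psi_x|U^\dagger Z^{\otimes S}U|\psi_x\rangle\,,\qquad F(\theta)=\E_x\Big[\frac{\nabla_\theta f\,\nabla_\theta f^{\tp}}{1-f^2}\Big]\,,
\]
where the fraction is read as zero if $f^2=1$.

The two feature maps of~\cite{abbas} are used with a standard Gaussian input $x\in\R^S$. The \emph{easy map} applies a Hadamard gate and $\mathrm{RZ}(x_j)$ to qubit $j$. The \emph{ZZ map} prepares
\begin{equation}\label{eq_zz}
|\psi_x\rangle=\frac1{\sqrt N}\sum_{z\in\{\pm1\}^S}\exp\Big(-\ii a\Big[\sum_jx_jz_j+\sum_{j<j'}(x_j-x_*)(x_{j'}-x_*)z_jz_{j'}\Big]\Big)|z\rangle\,,
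\end{equation}
for fixed real constants $a\neq0$ and $x_*$.\footnote{This is the map specified in~\cite[Appendix~A.1]{abbas}, where the gates after the Hadamard layer are applied twice. There $a=1$, with $x_*=\pi$ in the text and $x_*=0$ in the circuit diagram. The map of~\cite{havlicek} has a further Hadamard layer between the repetitions. Our general bounds apply to that variant, but we do not prove that it is optimal.} We call a feature map a \emph{$k$-block map} if every $\psi_x$ is a product over a fixed partition of the qubits into blocks of size $k$. Each factor may depend on all of $x$ in any way. Thus the $1$-block maps are all the unentangled encodings.

Throughout, $S\to\infty$ and the depth satisfies
\begin{equation}\label{eq_depth}
S^9\le D\le 4^S\,.
\end{equation}

\section{Fisher spectrum, effective dimension, and the choice of feature map}\label{sec_main}
We first reduce the effective dimension to a property of the feature map alone, and then optimise that property with and without entanglement.

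\subsection{The effective dimension}
Fix the number of samples $n$ and the constant $\gamma$ of~\cite{abbas} such that $\kappa:=\gamma n/(2\pi\log n)>1$. The normalised Fisher matrix is $\hat F=F/\beta$ with $\beta=\E_\theta\tr F/d$. For a positive semidefinite matrix $M$, put
\[
L(M):=\frac1d\log\det(\id+\kappa M)\,.
\]

\begin{definition}
The \emph{effective dimension}~\cite{abbas} and the \emph{typical effective dimension} are
\[
d_{\gamma,n}:=\frac{2\log\E_\theta\sqrt{\det(\id+\kappa\hat F)}}{\log\kappa}\qquad\text{and}\qquad \bar d_{\gamma,n}:=\frac{d\;\E_\theta L(\hat F)}{\log\kappa}\,.
\]
\end{definition}

Jensen's inequality gives $\bar d_{\gamma,n}\le d_{\gamma,n}$. It also gives $\E L(\hat F)\le\log(1+\kappa)$ for every model, with equality for the flat spectrum $\hat F=\id$. In~\cite{abbas} the integral over $\theta$ is replaced by an average over $100$ random points. Whenever $L(\hat F)$ converges to a constant in $L^1$, such an estimate, divided by $d$, has the same limit as $\bar d_{\gamma,n}/d$. We therefore study $L(\hat F)$, and return to the exact integral in Section~\ref{sec_exact}. The \emph{Fisher spectrum} means the empirical distribution of the eigenvalues of $\hat F(\theta)$, and its limits are weak limits in probability.

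\subsection{The role of the feature map}
The matrix $U$ is real, so the network sees only $r_x:=\mathrm{Re}\,\rho_x-\id/N$. This lies in the space $\cV$ of real symmetric traceless matrices, with inner product $\langle X,X'\rangle=\tr X^\tp X'$. Define operators on $\cV$ by
\[
C:=\E_x\big[r_x\langle r_x,\cdot\,\rangle\big]\,,\qquad \hat C:=C/\tr C\,.
\]
Since $\|\mathrm{Re}\,\rho_x\|_2^2=(1+|\psi_x^\tp\psi_x|^2)/2$, we have $\frac12-\frac1N\le\tr C\le1$. The nonzero eigenvalues of $C$ are those of the kernel $\langle r_x,r_{x'}\rangle$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\hat C$, and let
\[
\tau(m):=\sum_{j>m}\lambda_j
\]
be the share of the encoded data that lies outside its $m$ principal directions.

\begin{theorem}[Effective dimension of an arbitrary feature map]\label{thm_tail}
There is an absolute constant $K$ such that, for each fixed $\delta\in(0,1)$ and uniformly over feature maps,
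\[
\E_\theta\,\mathrm{dist}\Big(L(\hat F),\ \big[\log\big(1+\kappa\,\tau(d/\delta)\big),\ \log\big(1+\kappa\,\tau(\delta d)\big)\big]\Big)\le K\kappa\sqrt\delta+o(1)\,.
\]
Moreover, $\beta=(1+o(1))\,2^{-S}\tr C$.
\end{theorem}

The proof is in Appendix~\ref{app_tail}. The leading directions of the kernel produce a few large Fisher eigenvalues. These use up part of the normalised trace and add almost nothing to the effective dimension. The tail is shared evenly among all $d$ parameters.

\subsection{The best feature map}
For $\alpha>0$ and $\lambda_\pm=(1\pm\sqrt\alpha)^2$, the Marchenko--Pastur law is
\[
\MP_\alpha=\Big(1-\frac1\alpha\Big)_+\delta_0+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\alpha\lambda}\,\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\,\di\lambda\,.
\]
Set $\MP_0=\delta_1$ and $L_\alpha:=\int\log(1+\kappa\lambda)\,\di\MP_\alpha(\lambda)$.

\begin{theorem}[Optimality of the ZZ map]\label{thm_opt}
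Suppose that $d/4^{S-1}\to\alpha\in[0,\infty)$.
\begin{enumerate}
\item[(i)] Every sequence of feature maps satisfies $\limsup\E L(\hat F)\le L_\alpha$.
\item[(ii)] For the ZZ map, $L(\hat F)\to L_\alpha$ in $L^1$ and the Fisher spectrum converges to $\MP_\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_opt}. It shows that (ii) holds for every \emph{isotropic} feature map, by which we mean that $\hat C-\id/\dim\cV$ tends to zero in trace norm. That the ZZ map is isotropic is not evident, since it must fill about $4^S/2$ directions evenly with only $S$ random inputs. We prove this in Appendix~\ref{app_zz}.

\begin{remark}[Hardness is not required]
Split the qubits into blocks of sizes between $\log_2S$ and $3\log_2S$, and let the input select independent Haar-random states on the blocks. These states have classical descriptions of polynomial size. The second moment operator of a block of size $k$ is within $2^{1-k}$ of $\id/4^k$ in trace norm (see Appendix~\ref{app_threshold}). Summing over blocks shows that the map is isotropic, and hence optimal. The product structure of the couplings in~\eqref{eq_zz} has itself been used recently for efficient classical simulation~\cite{iqp}.
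\end{remark}

\subsection{The entanglement threshold}
Let $\Phi$ be the standard normal distribution function. For $k\ge1$ define
\[
h_k=1+\frac{1-2^{-k}}k\log_2(2^k+1)\,,\qquad v_k=\frac{2^{-k}(1-2^{-k})}k\log_2^2(2^k+1)\,.
\]
Then $2^{h_1}=\sqrt{12}$, $2^{h_2}\approx3.66$, and $h_k<2$ for all $k$. For the easy map, let $h_{\rm e}\approx1.093$ and $v_{\rm e}\approx1.06$ be the mean and variance of $-\log_2\mu_j$ when $j$ has probability $\mu_j$. Here $\mu_1,\mu_2,\mu_3$ are the eigenvalues of
\begin{equation}\label{eq_easy}
\frac14\begin{pmatrix}2&2\ee^{-1/2}&0\\2\ee^{-1/2}&1+\ee^{-2}&0\\0&0&1-\ee^{-2}\end{pmatrix}.
\end{equation}

\begin{theorem}[Sharp thresholds for limited entanglement]\label{thm_threshold}
Let $t\in[-\infty,\infty]$.
\begin{enumerate}
\item[(i)] Fix $k$, let $S$ run through the multiples of $k$, and suppose that $(\log_2d-h_kS)/\sqrt{v_kS}\to t$. Every sequence of $k$-block maps satisfies
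\[
\limsup\E L(\hat F)\le\log\big(1+\kappa\,\Phi(-t)\big)\,.
\]
If the blocks are independent Haar-random states, then $L(\hat F)$ converges to the right-hand side in $L^1$, and the Fisher spectrum converges to the point mass at $\Phi(-t)$.
\item[(ii)] For the easy map, the same two limits hold when $(\log_2d-h_{\rm e}S)/\sqrt{v_{\rm e}S}\to t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_threshold}. The number $12$ has a simple origin. Almost all of the squared Pauli expansion of a pure product state lies on strings that act on about half of the qubits, and there are about $2^S3^{S/2}$ such strings.

\section{Comparison of the models}\label{sec_compare}
\subsection{Capacity at typical parameters}
Table~\ref{tab} collects the consequences when $d$ grows exponentially. Its first column also applies to every subexponential $d$ allowed by~\eqref{eq_depth}. In that range the easy map is as good as any other.

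\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Feature map & $b<2^{h_{\rm e}}\approx2.13$ & $2^{h_{\rm e}}<b<\sqrt{12}$ & $\sqrt{12}<b<4$\\\hline
Easy map & maximal & $0$ & $0$\\
Best unentangled map & maximal & maximal & $0$\\
ZZ map & maximal & maximal & maximal
\end{tabular}
\caption{\textbf{Limit of $\bar d_{\gamma,n}/d$} when $d^{1/S}\to b$. The maximal value is $\log(1+\kappa)/\log\kappa$.}\label{tab}
\end{table}

The main experiment of~\cite{abbas} has $S=4$ and $d=40$. This lies between $2^{h_{\rm e}S}\approx21$ and $4^{S-1}=64$, and the ordering observed there agrees with the table. The agreement is only suggestive, since that circuit is small and does not satisfy~\eqref{eq_depth}.

\subsection{Capacity with the exact integral}\label{sec_exact}
The integral defining $d_{\gamma,n}$ can be dominated by rare parameters, so upper bounds on $\bar d_{\gamma,n}$ do not transfer to it. An exponential separation nevertheless remains.

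\begin{corollary}[Separation in effective dimension]\label{cor_exact}
Suppose that $d/4^{S-1}\to\alpha\in(0,\infty)$. Then $d_{\gamma,n}=\Omega(4^S)$ for the ZZ map and $d_{\gamma,n}=O(S3^S)$ for the easy map. If the label is flipped with a fixed probability in $(0,\frac12)$, both bounds persist, and $d_{\gamma,n}=O(3.94^S)$ for every unentangled feature map.
\end{corollary}

The proof is in Appendix~\ref{app_exact}.

\subsection{Trainability}
An even spectrum was interpreted in~\cite{abbas} as a sign of resistance to barren plateaus~\cite{mcclean}. For the normalised matrix, this interpretation fails in the range~\eqref{eq_depth}. By Theorem~\ref{thm_tail}, the mean Fisher information per parameter is of order $2^{-S}$ for every feature map. When $d=o(4^S)$, the ZZ model thus has an asymptotically flat spectrum and exponentially small gradients. The encoding changes the shape of the spectrum, and changes its scale by a factor of at most $2+o(1)$.

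\section{Conclusion}
For deep versions of the network in~\cite{abbas}, the feature map acts on the typical effective dimension through the number of operator directions over which it spreads the data. The ZZ map spreads the data evenly over all directions and is optimal. Unentangled maps cannot reach more than about $12^{S/2}$ of them. Beyond that number of parameters, a typical effective dimension proportional to $d$ certifies that the encoding is entangled.

Our results do not cover constant depth, trained parameters, or a number of samples that grows with $S$. We have not located the thresholds for the exact integral $d_{\gamma,n}$. We also make no claim of an advantage over classical networks, a comparison whose baselines have been questioned in~\cite{mingard}. It would be of particular interest to know the limiting spectrum at constant depth, where the gap between the two encodings may have a different cause.

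\appendix
\section{Details of the quantum models}
We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert--Schmidt and operator norms, and take $S$ large. Put $T:=S^8$ and $\sigma^2:=2/(N-1)$.

Call a Pauli string \emph{odd} if it has an odd number of factors $Y$. The matrices $\ii P$ with $P$ odd form an orthogonal basis of $\so(N)$, each of squared norm $N$. On the irreducible representation $\pi$ of $\SO(N)$ with highest weight $(m_j)$, the Casimir operator $-\mathrm{avg}_P\,\di\pi(\ii P)^2$ equals $\sum_jm_j(m_j+N-2j)/(N-1)$~\cite{fulton}. This is at least $1$ unless $\pi$ is trivial. Hence, for $w$ orthogonal to the invariant vectors of a unitary representation, and for a smooth function $g$ of a Haar-random element of $\SO(N)$,
\begin{equation}\label{eq_casimir}
|w|^2\le\mathrm{avg}_P\,|\di\pi(\ii P)w|^2\,,\qquad \Var g\le\sigma^2\,\E\|\nabla g\|_2^2\,.
\end{equation}
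We also use that $\SO(N)$ acts irreducibly by conjugation on $\so(N)$ and on $\cV$.

\subsection{The variational form}
The layer $A$ sends the bits $(b_j)$ to $(b_j')$ with $b_j'=b_j+\sum_{i<j}b_i'$, that is, $b_j'=b_{j-1}+b_j$. Each $\mathrm{CNOT}$-gate is an even permutation, so $A\in\SO(N)$. Omitting factors whose index is out of range, we have
\begin{equation}\label{eq_strings}
Y_j^+:=AY_jA^\tp=Z_1\cdots Z_{j-1}Y_jX_{j+1}\,,\qquad Y_j^-:=A^\tp Y_jA=Z_{j-1}Y_jX_{j+1}\cdots X_S\,.
\end{equation}
The next proof combines the Casimir argument of Haah, Liu and Tan~\cite{haah} with comparison of generating sets~\cite{diaconis}.

\begin{lemma}\label{lem_mix}
Let $V$ be a segment of the circuit that contains at least $T$ rotation layers. For $r\le8$, $\|\E V^{\otimes r}-\E_{\rm Haar}V^{\otimes r}\|\le\ee^{-cS^2}$, where $c>0$ is absolute.
\end{lemma}
\begin{proof}
Let $\pi$ be the $r$th tensor power representation, restricted to the orthogonal complement of its invariant vectors. Put $\cR=\E\pi(R_0)$ and $\cA=\pi(A)$. It suffices to show that $\|\cR\cA\cR\cA\cR\|\le1-\Omega(S^{-6})$.

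The eigenvalues of the self-adjoint operator $\cR$ are products of numbers $\sin(m/2)/(m/2)$ with $m\in\mathbb Z$. So $\cR$ is the identity on the space $H_0$ of vectors fixed by all $\mathrm{RY}$-gates, and has norm at most $2\sin\frac12<1$ on $H_0^\perp$. Let $w_0$ be a unit vector with $|\cR\cA\cR\cA\cR w_0|^2=1-\eta^2$. Each factor $\cR$ lowers the squared norm by at most $\eta^2$. Its argument is therefore within $O(\eta)$ of $H_0$ and is moved by $O(\eta)$. Thus $w_0$, $\cA w_0$ and $\cA^2w_0$ are all within $O(\eta)$ of $H_0$.

Set $w=\cA w_0$, and for odd $P$ let $e(P)=\sup_\phi|\pi(\ee^{\ii\phi P})w-w|$. We have shown that $e(Y_j)$ and $e(Y_j^\pm)$ are $O(\eta)$. We ignore phases in products of strings. If odd strings $P,Q$ anticommute, then $PQ$ is odd, and conjugation by $\ee^{\ii\pi Q/4}$ gives
\begin{equation}\label{eq_cost}
e(PQ)\le e(P)+2e(Q)\,.
\end{equation}
The \emph{pattern} of a string is the set of sites that carry $X$ or $Z$. Patterns add by symmetric difference. A pattern is \emph{proper} if it is neither empty nor full.

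The patterns of $Y_1^-,Y_2^-,Y_{S-1}^+,Y_S^+$ each omit exactly one site, and these four sites differ. Any three distinct sites $i,j,k$ therefore lie in the pattern of one of these strings, say $P$. Three applications of~\eqref{eq_cost} give $e(PY_iY_jY_k)=O(\eta)$. This string anticommutes with $P$, so $e(Y_iY_jY_k)=O(\eta)$.

Two odd strings with the same proper pattern $u$ are linked by $O(S)$ multiplications by $Y_i$ or $Y_iY_jY_k$, with $i\in u$ and $j,k\notin u$. Each multiplier anticommutes with the current string. Hence the maximum $e(u)$ over odd strings of pattern $u$ exceeds the minimum by $O(S\eta)$.

Suppose that $u,u',u+u'$ are proper, and take odd strings with patterns $u$ and $u'$. If they commute, multiply the first by $Y_i$ with $i\in u\cap u'$. If there is no such $i$, multiply it by $Y_jY_k$ with $j\in u'$ and $k\notin u\cup u'$. We obtain anticommuting odd strings with the same patterns, so
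\[
e(u+u')\le e(u)+2e(u')+O(S\eta)\,.
\]
The strings $Y_1^+$ and $Y_2^+$ have patterns $\{2\}$ and $\{1,3\}$. The patterns of $Y_1^-,Y_2^-$ add to $\{1,2\}$, and those of $Y_j^+,Y_{j+2}^+$ add to $\{j,j+3\}$ for $j\le S-3$. Consequently $e=O(S\eta)$ on $\{1\},\{2\},\{3\}$ and on all $\{j,j+3\}$. Moving three sites at a time gives $e(\{j\})=O(S^2\eta)$. Adding one site at a time gives $e(u)=O(S^3\eta)$ for every proper $u$.

No odd string has the full pattern. An odd string $Q$ with empty pattern contains some $Y_i$. For $j\ne i$, it is the product of the anticommuting odd strings $X_iY_j$ and $X_iY_jQ$, both of pattern $\{i\}$. Thus $e(P)=O(S^3\eta)$ for all odd $P$.

Averaging over $\phi$ shows that $w$ is within $e(P)$ of the kernel of $\di\pi(\ii P)$, an operator of norm at most $r$. Now~\eqref{eq_casimir} yields $1=O(S^3\eta)$, as required.
\end{proof}

We use the lemma as follows. Consider a polynomial of degree at most $8$ in the entries of $V$, whose coefficients are of size $N^{O(1)}$ and independent of $V$. Replacing $V$ by a Haar-random matrix changes its expectation by $\ee^{-\Omega(S^2)}$. We call such errors \emph{negligible}. By~\eqref{eq_depth}, they remain negligible after multiplication by any fixed power of $d$ or $N$.

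\subsection{The ZZ feature map}\label{app_zz}
For any feature map, let $\Gamma=\E_x[\rho_x\tr(\rho_x\,\cdot\,)]$, an operator of trace one on the complex $N\times N$ matrices. Its compression to the symmetric traceless matrices is the complexification of $C$. The following lemma therefore shows that the ZZ map is isotropic. Like~\cite{iqp}, the proof starts by writing the phase as a square.

\begin{lemma}\label{lem_zz}
For the ZZ map, $\|\Gamma-\id/N^2\|_1\to0$.
\end{lemma}
\begin{proof}
Put $y_j=x_j-x_*$. Up to a global phase and a fixed diagonal unitary, neither of which affects the claim, the amplitudes in~\eqref{eq_zz} are $N^{-1/2}\exp(-\frac{\ii a}2(y\cdot z+1)^2)$. Regard a pair $\bz=(z,z')$ as a word with letters $\bz_j\in\{\pm1\}^2$. Then
\[
\Gamma_{\bz\bw}=N^{-2}\,\E\big[g(u_\bz)\overline{g(u_\bw)}\big]\,,\qquad g(u)=\ee^{-\ii a(u_1^2-u_2^2)/2}\,,\qquad u_\bz=(1,1)+\sum_jy_j\bz_j\,.
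\]
Call a word \emph{balanced} if each letter occurs at least $S/8$ times. All but a fraction $o(1)$ of words are balanced. The $24$ permutations of the alphabet act on words. Let $\cP$ be the map that erases all matrix entries between different orbits. It is a contraction in trace norm. We show that $\cP\Gamma$ is close both to $\id/N^2$ and to $\Gamma$.

\emph{Within an orbit.} Let $\bz=(z,z')$ and $\bw=(w,w')$ be distinct balanced words in one orbit. Then $N^2\Gamma_{\bz\bw}=\E\exp(-\ii a[\frac12y^\tp Qy+h\cdot y])$, where
\[
Q=zz^\tp-z'z'^\tp-ww^\tp+w'w'^\tp\,,\qquad h=z-z'-w+w'\,.
\]
The entries of $Q$ and $h$ are integers that depend only on the letters of $\bz$ at the sites concerned. If $Q\ne0$, then $\|Q\|\ge S/8$, and the Gaussian integral has modulus at most $\det(\id+a^2Q^2)^{-1/4}=O(S^{-1/2})$. If $Q=0$ and $h\ne0$, its modulus is $\ee^{-a^2|h|^2/2}\le\ee^{-a^2S/16}$. If both vanish, then $z+w'=z'+w$ and $z-w'=\pm(z'-w)$. This forces $z=z'$ or $\bz=\bw$, both of which are excluded. Since orbits have at most $24$ elements and $\Gamma_{\bz\bz}=N^{-2}$, we get $\|\cP\Gamma-\id/N^2\|_1\to0$.

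\emph{Between orbits.} We remove a small set of frequencies from $g$. Let $\chi:\R^2\to[0,1]$ be smooth, with compact support disjoint from the four lines $s_1=0$, $s_2=0$, $s_1=\pm s_2$. Write $\chi(s)=\int\check\chi(v)\ee^{\ii v\cdot s}\di v$. The Fourier transform $\hat g$ of $g$ has constant modulus. Define
\[
\tilde g(u)=\int\chi(s/\sqrt S)\,\hat g(s)\,\ee^{\ii s\cdot u}\,\di s=\int\check\chi(v)\,g(u+v/\sqrt S)\,\di v\,.
\]
Expanding the quadratic phase in the last integral gives, uniformly in $u$,
\[
\tilde g(u)=g(u)\,\chi\big(-au_1/\sqrt S,\ au_2/\sqrt S\big)+O(1/S)\,.
\]
For random $x$ and uniform $\bz$, the vector $u_\bz/\sqrt S$ tends to a nondegenerate Gaussian. Given $\varepsilon\in(0,1)$, we can thus fix $\chi$ such that $N^{-2}\sum_\bz\E|g(u_\bz)-\tilde g(u_\bz)|^2\le\varepsilon^2+o(1)$. Define $\tilde\Gamma$ like $\Gamma$, using $\tilde g$ on balanced words and $0$ on the others. By Cauchy--Schwarz, $\|\Gamma-\tilde\Gamma\|_1\le3\varepsilon+o(1)$.

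With $\Sigma=\sqrt S\,\mathrm{supp}\,\chi$, integration over $x$ gives
\[
N^2|\tilde\Gamma_{\bz\bw}|\le O(1)\int_\Sigma\int_\Sigma\prod_{j=1}^S\ee^{-(s\cdot\bz_j-s'\cdot\bw_j)^2/2}\,\di s\,\di s'\,.
\]
Fix $s,s'\in\Sigma$. The four numbers $s'\cdot\zeta$ with $\zeta\in\{\pm1\}^2$ are at least $2b\sqrt S$ apart, for some $b=b(\chi)>0$. For each letter $\zeta$, let $\omega(\zeta)$ be a letter that minimises $|s\cdot\zeta-s'\cdot\omega(\zeta)|$. Every other letter gives a difference of at least $b\sqrt S$. The sum of the integrand over all $\bw\ne\omega(\bz)$ is therefore at most $(1+3\ee^{-b^2S/2})^S-1$. If $\omega(\bz)$ is balanced, then $\omega$ is a permutation and $\omega(\bz)$ lies in the orbit of $\bz$.

As $\Sigma$ has area $O(S)$, the absolute row sums of the Hermitian matrix $\tilde\Gamma-\cP\tilde\Gamma$ are $o(N^{-2})$. Its trace norm is thus $o(1)$. Hence $\|\Gamma-\cP\Gamma\|_1\le6\varepsilon+o(1)$, and $\varepsilon$ was arbitrary.
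\end{proof}

\section{Properties of the effective dimension}
On positive semidefinite matrices, $L$ is monotone, concave and subadditive, and
\begin{equation}\label{eq_lip}
|L(M)-L(M')|\le\kappa\|M-M'\|_1/d\,.
\end{equation}
The Fisher spectra have expected mean one, and the integrals of $\log(1+\kappa\lambda)$ for $\kappa>1$ determine a law on $[0,\infty)$. The claimed limits of the spectrum therefore follow from the limits of $L(\hat F)$, which we prove for every $\kappa>1$.

\subsection{Reduction to a Gram matrix}
Let $\Pi=U^\tp Z^{\otimes S}U$ and $W_l=R_lA\cdots AR_0$. For a parameter $i=(l,j)$, put $K_i=W_l^\tp(-\ii Y_j)W_l$, which is antisymmetric and orthogonal. Then $\partial_iU=\frac12UK_i$, so
\[
\partial_if=\langle r_x,\cD_\Pi K_i\rangle\,,\qquad \cD_\Pi K:=\tfrac12[\Pi,K]\,.
\]
The map $\cD_\Pi:\so(N)\to\cV$ is a partial isometry with $\cD_\Pi\cD_\Pi^\tp X=\frac12(X-\Pi X\Pi)$. Its range has dimension $p:=N^2/4$, whereas $\nu:=\dim\cV=(N-1)(N+2)/2$. Writing $\partial_if=\frac12\langle\psi_x|[\Pi-f,K_i]|\psi_x\rangle$ shows that
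\begin{equation}\label{eq_one}
(\partial_if)^2\le1-f^2\,.
\end{equation}

Let $\cI$ be the set of parameters $(l,j)$ with $T\le l\le D-2T$ and $j>\sqrt S$. By~\eqref{eq_depth}, $|\cI|=(1-o(1))d$. For a symmetric operator $B$ on $\cV$, define
\[
G_0[B]_{ii'}:=N\langle\cD_\Pi K_i,B\,\cD_\Pi K_{i'}\rangle\,,\qquad q_{ii'}:=\langle K_i,K_{i'}\rangle/N\,.
\]
Let $G[B]$ be $G_0[B]$ with all rows and columns outside $\cI$ set to zero. Note that $q_{ii}=1$.

\begin{lemma}\label{lem_quad}
Let $J,J'$ be antisymmetric orthogonal matrices and let $W$ be Haar-random. Put $K=W^\tp JW$, $K'=W^\tp J'W$ and $q=\langle J,J'\rangle/N$. For every symmetric operator $H$ on $\so(N)$,
\[
\E\langle K,HK'\rangle=\sigma^2q\tr H\,,\qquad\Var\langle K,HK'\rangle\le16\sigma^4\tr H^2\,.
\]
\end{lemma}
\begin{proof}
The mean follows from Schur's lemma. Along $W\ee^{sX}$ the derivative of $K$ is $[K,X]$, whose norm is at most $2\|X\|_2$. The gradient of $\langle K,HK'\rangle$ thus has norm at most $2\|HK\|_2+2\|HK'\|_2$. Since $\E\|HK\|_2^2=\sigma^2\tr H^2$, the variance bound follows from~\eqref{eq_casimir}.
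\end{proof}

Nearby layers have no time to mix. Their generators are nevertheless almost orthogonal, because the strings in~\eqref{eq_strings} are long.

\begin{lemma}\label{lem_orth}
For distinct $i,i'\in\cI$ we have $\E q_{ii'}^2\le(3/4)^{\sqrt S-1}$. Moreover, uniformly in $i\in\cI$,
\[
\sum_{i'\in\cI\setminus\{i\}}\E q_{ii'}^2=O(d/N^2)+o(1)\,.
\]
\end{lemma}
\begin{proof}
Within one layer $q_{ii'}=0$. Otherwise let $i=(l,j)$ be the earlier parameter. Then $q_{ii'}$ is the inner product of $R_{l+1}Y_j^+R_{l+1}^\tp/\sqrt N$ with a unit vector that is independent of $R_{l+1}$. The former is a tensor product of independent unit vectors, of which the first $j-1$ have the form $(\cos\theta\,Z+\sin\theta\,X)/\sqrt2$. Each of these has a second moment matrix of norm $\E\cos^2\theta=\frac12+\frac14\sin2<\frac34$. This proves the first bound. We use it for the at most $2TS$ parameters that are fewer than $T$ layers away from $i$. For the others, Lemma~\ref{lem_mix} and Schur's lemma give $\E q_{ii'}^2=\sigma^2/N$ up to a negligible error.
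\end{proof}

\begin{lemma}\label{lem_entries}
Let $B\ge0$ with $\tr B\le1$, and let $i,i'\in\cI$. Then $\E G[B]_{ii}=(1+o(1))\tr B$ and, up to a negligible error,
\[
\E\big(G[B]_{ii'}-q_{ii'}\tr B\big)^2=O\big(\tr B^2+\E q_{ii'}^2/N\big)\,.
\]
\end{lemma}
\begin{proof}
Replace the last $T$ layers by a Haar-random matrix. Then $U$ is Haar-random and independent of the earlier layers. Next replace $W_{T-1}$ by a Haar-random matrix, which does not change $q_{ii'}$. Each replacement involves a polynomial of degree at most $8$.

Apply Lemma~\ref{lem_quad} with $W=W_{T-1}$ and $H=\cD_\Pi^\tp B\cD_\Pi$. Given $\Pi$ and the intermediate layers, $G[B]_{ii'}$ has variance $O(\tr B^2)$ and mean
\[
N\sigma^2q_{ii'}\tr H=\frac N{N-1}\,q_{ii'}\sum_mb_m\big(1-\langle X_m,\Pi X_m\Pi\rangle\big)\,,
\]
where $b_m$ and $X_m$ are the eigenvalues and unit eigenvectors of $B$. Conjugation by $\Pi$ has trace $N/2-1$ on $\cV$, so $\langle X_m,\Pi X_m\Pi\rangle$ has mean $(N/2-1)/\nu$. As a function of $U$ its gradient has norm at most $4$, so its second moment is $O(1/N)$ by~\eqref{eq_casimir}. Both claims follow, the first after scaling to $\tr B=1$.
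\end{proof}

\begin{lemma}\label{lem_reduce}
Uniformly over feature maps, $\beta=(1+o(1))\tr C/N$ and $\E\|\hat F-G[\hat C]\|_1=o(d)$.
\end{lemma}
\begin{proof}
Put $F_0=\E_x\nabla f\nabla f^\tp=G_0[C]/N$. We first show that $\E_\theta(\partial_if)^2=O(1/N)$ for every $x$ and every $i=(l,j)$. If $l\ge T$, the first $T$ layers conjugate $\cD_\Pi K_i$, a matrix of squared norm at most $N$. If $l<T$, write $\partial_if=\frac12\langle\Pi,[K_i,r_x]\rangle$ and use the last $T$ layers. In both cases Lemma~\ref{lem_mix} and Schur's lemma give the bound $N/\nu$, up to a negligible error.

The diagonal entries of $G_0[\hat C]$ outside $\cI$ thus have expected sum $o(d)$, and Lemma~\ref{lem_entries} gives $\E\tr G_0[\hat C]=(1+o(1))d$. For $M\ge0$ and a projection $P$ we have $\|M-PMP\|_1\le2\sqrt{\tr M\,\tr(M-PMP)}$. Hence $\E\|G_0[\hat C]-G[\hat C]\|_1=o(d)$.

It remains to compare $F$ with $F_0$. For Haar-random $U$, the function $f=\langle r_x,\Pi\rangle$ has mean zero and gradient of norm at most $2$. Applying~\eqref{eq_casimir} to $f$ and then to $f^2$ gives $\E f^4=O(N^{-2})$. By Lemma~\ref{lem_mix}, the same holds for the circuit. Splitting at $|f|=1/S$ and using~\eqref{eq_one},
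\[
\E(F-F_0)_{ii}=\E\frac{(\partial_if)^2f^2}{1-f^2}\le\frac{\E(\partial_if)^2}{S^2-1}+S^4\,\E f^4=o(1/N)\,.
\]
Since $F\ge F_0$ and $\tr C\ge\frac12-\frac1N$, both claims follow.
\end{proof}

By~\eqref{eq_lip}, we may from now on replace $L(\hat F)$ by $L(G[\hat C])$, at a cost of $o(1)$ in $L^1$.

\subsection{Proof of Theorem~\ref{thm_tail}}\label{app_tail}
Let $B_m$ be the part of $\hat C$ that belongs to the eigenvalues $\lambda_j$ with $j>m$. Then $\tr B_m=\tau(m)$, and $\tr B_m^2\le1/m$ because $\lambda_j\le1/j$.

For the lower end of the interval, take $m=d/\delta$. If $m\ge\nu$, then $\tau(m)=0$ and there is nothing to prove. Otherwise $d/N^2\le\delta$, and Lemmas~\ref{lem_orth} and~\ref{lem_entries} give
\[
\E\big\|G[B_m]-\tau(m)\,\id_\cI\big\|_2^2\le d\,\big(O(\delta)+o(1)\big)\,.
\]
By~\eqref{eq_lip} and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, the quantity $L(G[B_m])$ is within $O(\kappa\sqrt\delta)+o(1)$ of $\log(1+\kappa\tau(m))$ in $L^1$. It is a lower bound for $L(G[\hat C])$.

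For the upper end, take $m=\delta d$. The matrix $G[\hat C-B_m]$ has rank at most $\delta d$. Subadditivity, concavity and $\log(1+s)\le\sqrt s$ give
\[
L(G[\hat C])\le\sqrt{\kappa\delta\tr G[\hat C]/d}+\log\big(1+\kappa\tr G[B_m]/d\big)\,.
\]
The first term has mean at most $\sqrt{\kappa\delta}+o(1)$. Since $\tr B_m^2\to0$, Lemma~\ref{lem_entries} shows that $\tr G[B_m]/d-\tau(m)\to0$ in $L^2$. The statement about $\beta$ is part of Lemma~\ref{lem_reduce}.\qed

\subsection{Proof of Theorem~\ref{thm_opt}}\label{app_opt}
Put $G_*=G[\id/\nu]$. The matrix $G[\hat C]$ depends on the first $T$ layers only through a conjugation of $\hat C$. By Lemma~\ref{lem_mix} and Schur's lemma, its average over these layers is $G_*$, up to a negligible error. As in Telatar's argument for multi-antenna channels~\cite{telatar}, concavity gives
\[
\E L(G[\hat C])\le\E L(G_*)+o(1)\,.
\]
Applying Lemma~\ref{lem_entries} to the positive and negative parts of $\hat C-\id/\nu$ gives
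\[
\E\|G[\hat C]-G_*\|_1\le(1+o(1))\,d\,\|\hat C-\id/\nu\|_1\,.
\]
For the ZZ map this is $o(d)$ by Lemma~\ref{lem_zz}. Both parts of the theorem thus follow from the next lemma. Its proof uses Lindeberg's replacement method~\cite{chatterjee} and the principle that concentration of quadratic forms implies the Marchenko--Pastur law~\cite{baizhou}.

\begin{lemma}
If $d/p\to\alpha$, then $L(G_*)\to L_\alpha$ in $L^1$.
\end{lemma}
\begin{proof}
Conjugating by $U$, we see that $G_*$ is the Gram matrix of the vectors
\[
a_i=\sqrt{N/\nu}\;\cD_{Z^{\otimes S}}\big(V_l(-\ii Y_j)V_l^\tp\big)\,,\qquad V_l=R_DA\cdots R_{l+1}A\,,\qquad i=(l,j)\in\cI\,.
\]
They have bounded norm and lie in a fixed space, which we identify with $\R^p$. The vector $a_i$ depends only on the layers after $l$. Note that $\sigma^2N/\nu=(1+O(1/N))/p$.

Order $\cI$ by decreasing layer, and let $g_i$ be independent Gaussian vectors with covariance $\id/p$. By the Marchenko--Pastur theorem~\cite{mp}, the spectrum of their Gram matrix converges to $\MP_\alpha$, and $L(\sum_ig_ig_i^\tp)\to L_\alpha$ in $L^1$. Put
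\[
M_i=\id+\kappa\sum_{h<i}a_ha_h^\tp+\kappa\sum_{h>i}g_hg_h^\tp\,.
\]
Replacing one vector at a time,
\[
L(G_*)-L\Big(\sum_ig_ig_i^\tp\Big)=\frac1d\sum_i\Big[\log\big(1+\kappa a_i^\tp M_i^{-1}a_i\big)-\log\big(1+\kappa g_i^\tp M_i^{-1}g_i\big)\Big]\,.
\]
It suffices to show that the two quadratic forms differ by $o(1)$ in $L^1$, uniformly in $i$.

Let $i$ lie in layer $l$, and let $\mathcal W$ be the set of $h<i$ whose layer is less than $l+2T$. Then $|\mathcal W|\le2TS$. Let $M$ be $M_i$ with the terms $h\in\mathcal W$ removed. It depends only on the Gaussian vectors and on the layers after $l+2T$. Since $M_i-M$ has rank at most $2TS$, and $g_i$ is independent of $M_i\ge\id$,
\[
g_i^\tp M_i^{-1}g_i=\tr M^{-1}/p+o(1)\quad\text{in }L^2\,.
\]
The Woodbury identity gives
\begin{equation}\label{eq_wood}
0\le a_i^\tp M^{-1}a_i-a_i^\tp M_i^{-1}a_i\le\kappa\sum_{h\in\mathcal W}(a_i^\tp M^{-1}a_h)^2\,.
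\end{equation}
If the layer of $h$ is at least $l+T$, then $M^{-1}a_h$ is independent of the layers $l+1,\dots,l+T$. Replacing these by a Haar-random matrix gives $\E(a_i^\tp M^{-1}a_h)^2=O(1/p)$.

For the remaining $h\in\mathcal W$, and for $h=i$, replace the layers $l+T+1,\dots,l+2T$ instead. They conjugate both generators and do not affect $M$. By Lemma~\ref{lem_quad}, the form $a_i^\tp M^{-1}a_h$ then has conditional mean $(1+o(1))\,q_{ih}\tr M^{-1}/p$ and conditional variance $O(1/p)$.

By Lemma~\ref{lem_orth}, the right-hand side of~\eqref{eq_wood} therefore has mean $O(TS)\big((3/4)^{\sqrt S}+1/p\big)=o(1)$. The case $h=i$ gives $a_i^\tp M^{-1}a_i=\tr M^{-1}/p+o(1)$ in $L^2$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_threshold}}\label{app_threshold}
We estimate $\tau$ as in second-order source coding~\cite{strassen}. The upper bound uses the distribution of Pauli weights, which is a known test for entanglement~\cite{aschauer}. The network sees only the real part of a state, so we need a central limit theorem under a parity condition.

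\begin{lemma}\label{lem_clt}
Let $(\xi_b,\epsilon_b)$, $b=1,\dots,r$, be independent pairs. Suppose that the $\xi_b$ share a fixed, nondegenerate, finitely supported law, that $\epsilon_b\in\{\pm1\}$, and that $\epsilon=\prod_b\epsilon_b$ equals $1$ with probability at least $\frac12$. Given $\epsilon=1$, the standardised sum $\zeta$ of the $\xi_b$ converges to a standard Gaussian as $r\to\infty$, uniformly over the joint laws.
\end{lemma}
\begin{proof}
Write $\zeta=\sum_b\zeta_b$ with centred terms of size $O(r^{-1/2})$. Fix $s\in\R$ and put $\varphi=\E\ee^{\ii s\zeta_b}$. Since $\mathbf 1_{\epsilon=1}=(1+\epsilon)/2$, it suffices to prove that $\E[\epsilon\,\ee^{\ii s\zeta}]=\varphi^r\,\E\epsilon+O(r^{-1/2})$. For this we may change signs so that $\pi_b:=\mathbb P(\epsilon_b=-1)\le\frac12$. Then
\[
\E[\epsilon_b\ee^{\ii s\zeta_b}]=\varphi\,(1-2\pi_b)+O(\pi_br^{-1/2})\,.
\]
For large $r$, both the left-hand side and the main term have modulus at most $1-\pi_b$. Their products over $b$ thus differ by at most $O(r^{-1/2})\sum_b\pi_b\prod_{b'\ne b}(1-\pi_{b'})=O(r^{-1/2})$.
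\end{proof}

Let $m=cd$ for a fixed $c>0$. We show that $\tau(m)\le\Phi(-t)+o(1)$ for all $k$-block maps, with equality in the two special cases. The theorem then follows from Theorem~\ref{thm_tail} on letting $S\to\infty$ and then $\delta\to0$.

\emph{Arbitrary $k$-block maps.} For each $x$, the numbers $(\tr P\rho_x)^2/N$ form a probability distribution on Pauli strings. Under it the blocks are independent, and each is the identity with probability $2^{-k}$. Put $\xi_b=k$ if block $b$ is the identity and $\xi_b=k+\log_2(2^k+1)$ otherwise. Then $\xi=\sum_b\xi_b$ has mean $h_kS$ and variance $v_kS$. Moreover $\sum_P2^{-\xi(P)}=1$, so at most $m$ strings satisfy $\xi(P)\le\log_2m$. This set of strings does not depend on $x$.

Let $\epsilon_b=-1$ if block $b$ has an odd number of factors $Y$, and $\epsilon_b=1$ otherwise. The strings with $\epsilon=1$ make up $\mathrm{Re}\,\rho_x$ and have probability at least $\frac12$. The identity string has probability $1/N$. By Lemma~\ref{lem_clt}, the strings with $\xi>\log_2m$ carry a fraction $\Phi(-t)+o(1)$ of $\|r_x\|_2^2$, uniformly in $x$. Ky Fan's maximum principle gives $\tau(m)\le\Phi(-t)+o(1)$.

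\emph{The two special cases.} Here the blocks are independent and identically distributed, so $\Gamma$ is a tensor power of the operator $\Gamma_1$ of one block. For a Haar-random block, $\Gamma_1$ has the eigenvalue $2^{-k}$ once and the eigenvalue $2^{-k}/(2^k+1)$ with multiplicity $4^k-1$. For the easy map, the Bloch vector is $(\cos x_j,\sin x_j,0)$, and $\Gamma_1$ is the matrix~\eqref{eq_easy} on the span of $\id,X,Y$.

In both cases the law of a block is invariant under complex conjugation. So $\Gamma_1$ has an eigenbasis of symmetric ($\epsilon_b=1$) and antisymmetric ($\epsilon_b=-1$) matrices. Draw a product eigenvector of $\Gamma$ with probability equal to its eigenvalue, and write that eigenvalue as $2^{-\xi}$. Lemma~\ref{lem_clt} applies, with the means and variances stated in the theorem.

Up to $O(N^{-1/2})$ in trace norm, $C$ is the restriction of $\Gamma$ to the eigenvectors with $\epsilon=1$, and $\tau(m)$ is Lipschitz in trace norm. At most $m$ eigenvalues of $\Gamma$ are $1/m$ or larger, and any $m$ eigenvalues below $1/(mS)$ sum to at most $1/S$. Therefore
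\[
\mathbb P\big(\xi>\log_2(mS)\,\big|\,\epsilon=1\big)-o(1)\le\tau(m)\le\mathbb P\big(\xi>\log_2m\,\big|\,\epsilon=1\big)+o(1)\,.
\]
Both sides tend to $\Phi(-t)$.\qed

\subsection{Proof of Corollary~\ref{cor_exact}}\label{app_exact}
The bound for the ZZ map follows from Theorem~\ref{thm_opt} and $d_{\gamma,n}\ge\bar d_{\gamma,n}$. By~\eqref{eq_one} and Lemma~\ref{lem_reduce}, all eigenvalues of $\hat F$ are $O(dN)$, for every $\theta$. For the easy map, $r_x$ lies in the span of the strings without a factor $Z$. So $F$ has rank at most $3^S$, and $\log\det(\id+\kappa\hat F)=O(S3^S)$ for every $\theta$.

Flipping the label replaces $f$ by $sf$ for a fixed $s\in(0,1)$. Up to the factor $s^2$, the new Fisher matrix is $\E_x[\nabla f\nabla f^\tp/(1-s^2f^2)]$. This lies between $F_0$ and $F$, so Lemma~\ref{lem_reduce} and both bounds persist. It is also at most $F_0/(1-s^2)$, so now $\hat F\le O(1)\,G_0[\hat C]$ for every $\theta$.

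Let $P$ project onto the strings that act on at most $2S/3$ qubits, and let $P^\perp=\id-P$. With the binary entropy $H=H_2(2/3)=0.918\ldots$, the rank of $P$ is at most $2^{HS}3^{2S/3}\le2^{1.975S}$. For an unentangled map, the Pauli weight of each state is binomial with mean $S/2$, so
\[
\tr P^\perp\hat CP^\perp=O\big(2^{-(1-H)S}\big)=O\big(2^{-0.08S}\big)\,.
\]
Use $\hat C\le2P\hat CP+2P^\perp\hat CP^\perp$ and split off the $\lceil2^{1.96S}\rceil$ largest eigenvalues of the second term. This gives $\hat C\le B+B'$ with $B,B'\ge0$, where $B$ has bounded norm and rank $O(2^{1.975S})$, and $\|B'\|=O(2^{-2.04S})$. Since $G_0[B']_{ii}\le N^2\|B'\|$, for every $\theta$
\[
\log\det(\id+\kappa\hat F)=O\big(S\,2^{1.975S}\big)+O\big(d\,2^{-0.04S}\big)=O(3.94^S)\,.
\]
Integrating over $\theta$ completes the proof.\qed

\end{document}
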